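# Backward Error Analysis of Model Predictive Control with Infeasible References for Incrementally Stabilizable Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees that Model Predictive Control (MPC) follows the best approximation of an infeasible reference rely on convexity, dissipativity or decay of sensitivities. We prove a guarantee that holds for every bounded reference. It applies to nonlinear time-varying systems that are incrementally stabilizable on compact control invariant constraint sets, with the MPC problems solved to global optimality. With a small discount, the closed loop stays at all times close to the undiscounted infinite-horizon optimal trajectory of a uniformly nearby reference, and both distances vanish as the horizon $N$ grows. They are $O(\log N/N)$ for a class of convex or smoothly contracting problems. This class contains a system on which no controller with preview $N$ improves on order $1/N$. We also prove that undiscounted MPC is Input-to-State Stable (ISS) around the optimal trajectory, with respect to reference errors and $1/N$ and for all equicontinuous terminal costs, exactly when the problem is strictly dissipative. This is the case for a dense $G_\delta$ set of references. An example shows that second-order sufficient conditions at all optimal solutions do not imply it.

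## I. Introduction

Model Predictive Control (MPC) is a standard way to make a constrained nonlinear system follow a reference of which a finite preview is known. Its stability theory is well developed when the reference is itself a trajectory of the system. References supplied by planners or operators often violate the dynamics. The natural target is then the *optimal feasible reference*, that is, the trajectory that minimizes the tracking cost over an infinite horizon.

Unreachable set points of linear systems were treated in [2]. Batkovic, Ali, Falcone and Zanon [1] consider time-varying references for linear time-varying systems. They establish asymptotic stability when the terminal conditions are built on the optimal feasible reference, and Input-to-State Stability (ISS) when they are not. They leave nonlinear systems open, and suggest Second Order Sufficient Conditions (SOSC) or strict dissipativity as possible hypotheses.

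The available nonlinear results do place such hypotheses on the optimal solution. Practical stability is proved in [3], [4] under dissipativity or turnpike assumptions. The overview [5] points out that these results need a unique optimal trajectory. The regret bounds of [6] require decaying sensitivities along the optimal trajectory. Standard MPC can fail for arbitrarily long horizons [7], and discounting repairs this when the system is strictly dissipative with respect to a periodic orbit [8], [9]. Such hypotheses are hard to verify, and they concern a reference that is often revealed only online.

There is an obstacle to removing them. For a nonconvex problem the optimal feasible reference can jump under arbitrarily small changes of the reference, and no finite preview determines it. Numerical analysis deals with ill-conditioned problems by asking for nearly the exact solution of a nearby problem [10]. We apply this standard to MPC, allowing only the reference to be perturbed and measuring both errors in the supremum norm over infinite time.

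We make three contributions. All of them concern systems with compact control invariant constraint sets that can track every *feasible* reference, and MPC problems solved to global optimality.

1. For **every** bounded reference, the closed loop of discounted MPC is within $\varepsilon$ of the undiscounted optimal trajectory of a reference within $\delta$ of the given one, where $\delta,\varepsilon\to0$ as the horizon $N$ grows (Theorem 1). Under a convexity or smooth contraction assumption, $\delta+\varepsilon=O(\log N/N)$. Over that class the rate is optimal up to the logarithm, among all controllers with the same preview (Proposition 1).
2. Strict dissipativity is necessary and sufficient for long-horizon undiscounted MPC to be ISS for all equicontinuous terminal costs. It is also equivalent to continuity of the optimal trajectory in the reference, and it holds for a dense $G_\delta$ set of references (Theorem 2).
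3. The SOSC can hold uniformly at all optimal solutions while strict dissipativity fails, and while undiscounted MPC violates the guarantee in item 1 however long the horizon is (Proposition 2).

Several ingredients come from earlier work. Moving a point toward its projection to make the projection unique goes back to Stechkin [11]. Zaslavski [12] proved that turnpike properties are generic when the whole cost function may be perturbed. Turnpike properties and strict dissipativity are related in [13], and the sufficiency part of Theorem 2 is a robust variant of [3], [4]. A discounted problem can be rewritten as an undiscounted one by adding a multiple of the value function to the stage cost [14], but the result is no longer a tracking problem. Exponential weights are used for sensitivity estimates in [15]. To our knowledge, the guarantee of Theorem 1 is new.

Section II states the problem and the assumptions. Section III studies optimal feasible references, and then treats discounted MPC in Section III-A and undiscounted MPC in Section III-B. Section IV gives the two examples, and Section V concludes.

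## II. Preliminaries

Consider the system

$$x_{k+1}=f_k(z_k),\qquad z_k=(x_k,u_k)\in Z_k\subset\mathbb R^{n_x+n_u},\tag{1}$$

with a given initial state $x_0$. We write $z^x$ for the state component of $z$, set $X_k=\{z^x:z\in Z_k\}$, and assume $x_0\in X_0$. A *feasible trajectory from $(x,k)$* is a sequence $(z_n)_{n\ge k}$ that satisfies (1) and has $z_k^x=x$.

The Euclidean norm is $|\cdot|$. We set $\|z\|^2=z^\top Wz$, where the symmetric positive definite weight is scaled so that $W\succeq I$. A *reference* is any bounded sequence $r=(r_k)_{k\ge0}$ in $\mathbb R^{n_x+n_u}$, with norm $\|r\|_\infty=\sup_k\|r_k\|$. It need not satisfy the dynamics or the constraints. The stage cost is

$$q_r(z,k)=\|z-r_k\|^2 .$$

At time $k$, starting from the current state, the controller solves

$$\min\ \sum_{n=k}^{k+N-1}\gamma^{n-k}q_r(z_n,n)+\gamma^Np_{k+N}(x_{k+N})\quad\text{subject to (1)},\tag{2}$$

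and applies the first input of any global minimizer. Standard MPC has $\gamma=1$, and discounted MPC has $\gamma\in(0,1)$.

A family of functions $p_k:X_k\to\mathbb R$ *has modulus* $\omega_p\in\mathcal K$ if $|p_k(x)-p_k(x')|\le\omega_p(|x-x'|)$ for all $k,x,x'$. Zero terminal costs have a modulus, and so do the usual quadratic ones centered at $r_k^x$.

The following two assumptions hold throughout. Neither involves the reference.

**Assumption 1 (Regularity and invariance).** The sets $Z_k$ are nonempty, compact and uniformly bounded. Each $f_k$ is continuous, and $f_k(Z_k)\subset X_{k+1}$.

**Assumption 2 (Incremental stabilizability).** There is a concave $\omega\in\mathcal K_\infty$, with $\omega(a)\ge a$, such that the following holds. For every feasible trajectory $y$ from $(x',k)$ and every $x\in X_k$, there is a feasible trajectory $z$ from $(x,k)$ with

$$\sum_{n\ge k}\|z_n-y_n\|\le\omega(|x-x'|).$$

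Assumption 1 makes (2) recursively feasible. Assumption 2 says that every feasible reference can be tracked from every state within the constraints. It is a global counterpart of the stabilizability condition in [3]. It holds with linear $\omega$ for incrementally exponentially stable plants whose input constraints do not depend on the state. By Hoffman's bound [16], it also holds with linear $\omega$ for linear time-invariant systems on a polytope in which any two states can be joined in a fixed number of steps.

Given $r$, we fix $D\ge1$ such that

$$\|z-z'\|\le D,\qquad\|z-r_k\|\le D\qquad\text{for all }k\text{ and all }z,z'\in Z_k,$$

and set $K=2D+2$. If $\|r'-r\|_\infty\le1$, then $q_{r'}(\cdot,k)$ is $K$-Lipschitz on $Z_k$. Since $q_{r'}-q_r$ is affine in $z$, we also have

$$|(q_{r'}-q_r)(z,k)-(q_{r'}-q_r)(z',k)|\le2D\|r'-r\|_\infty,\qquad z,z'\in Z_k.\tag{3}$$

## III. Optimal Feasible References

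The infinite-horizon cost of an infeasible reference is typically infinite. As in [1], we therefore define optimality by a limit. We need the definition for general stage costs $\ell_k$.

A feasible trajectory $y$ from $(x_0,0)$ is *optimal for $\ell$* if it is a pointwise limit of minimizers of

$$\sum_{n=0}^{M_j-1}\ell_n(z_n)+g_j(x_{M_j})\quad\text{subject to (1)},\qquad M_j\to\infty,\tag{4}$$

for some terminal costs $g_j$ with a common modulus. We denote by $Y(r)$ the set of optimal trajectories for $q_r$. There is no discount in (4).

**Lemma 1.** *Let each $\ell_k$ be $K$-Lipschitz on $Z_k$.*

*i) The optimal cost of any finite-horizon problem whose terminal cost has modulus $\omega_p$ has modulus $K\omega+\omega_p\circ\omega$ in the initial state. For uniformly bounded $\ell_k$, the optimal discounted infinite-horizon cost has modulus $K\omega$.*

*ii) Optimal trajectories exist. A feasible $y$ from $(x_0,0)$ is optimal if and only if there are functions $U_k$ with a common modulus such that the rotated cost*

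$$\bar\ell_k(z):=\ell_k(z)+U_{k+1}(f_k(z))-U_k(z^x)\tag{5}$$

*is nonnegative on $Z_k$ and vanishes at $y_k$, for all $k$. The modulus can be taken to be $K\omega$.*

*Proof.* For i), take an optimal plan from $x'$, extend it to an infinite feasible trajectory, and track it from $x$ by Assumption 2. The stage costs differ in total by at most $K\omega(|x-x'|)$, and the terminal states differ by at most $\omega(|x-x'|)$.

Existence in ii) follows from compactness. Let $y$ be optimal, and let $U^j_k$ be the cost-to-go of (4) at time $k$ minus the optimal value of (4). By i), these functions have a common modulus. Along the minimizer $y^j$ their values are $-\sum_{n<k}\ell_n(y^j_n)$, so they are bounded in $j$ for each $k$. The Arzelà–Ascoli theorem and a diagonal argument give uniform limits $U_k$ with

$$U_k(x)=\min_{z\in Z_k,\ z^x=x}\ \ell_k(z)+U_{k+1}(f_k(z)),$$

and the minimum at $y_k^x$ is attained by $y_k$. This gives the stated properties of (5).

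To improve the modulus, let $y'$ be a trajectory from $(x',k)$ that attains these minima, and let $z$ track it from $x$. For every $M>k$,

$$U_k(x)-U_k(x')\le K\omega(|x-x'|)+U_M(z^x_M)-U_M(y'^x_M).$$

The last difference tends to zero as $M\to\infty$.

Conversely, if (5) has the stated properties, then $y$ minimizes (4) with $g_j=U_{M_j}$. ∎

We call $r$ *strictly dissipative* if there are a feasible $y$ from $(x_0,0)$, functions $U_k$ with a common modulus, and $\alpha\in\mathcal K_\infty$, such that the rotation (5) of $q_r$ satisfies

$$\bar q_r(y_k,k)=0,\qquad\bar q_r(z,k)\ge\alpha(\|z-y_k\|)\quad\text{for all }k\text{ and }z\in Z_k.\tag{6}$$

The rotated costs of [1] correspond to affine $U_k$. The next lemma shows that a small change of the reference can add a linear and a quadratic term to the cost.

**Lemma 2.** *Let $y$ be feasible from $(x_0,0)$, let $t>0$, and let $(\mu_k)$ be a bounded sequence in $\mathbb R^{n_x}$. Define*

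$$r'_k=\frac{r_k+ty_k+\frac12W^{-1}(\mu_k,0)}{1+t}.\tag{7}$$

*Then $\|r'-r\|_\infty\le t\|y-r\|_\infty+\frac12\sup_k|\mu_k|$, and*

$$(1+t)\big[q_{r'}(z,k)-q_{r'}(y_k,k)\big]=q_r(z,k)-q_r(y_k,k)+t\|z-y_k\|^2-\mu_k^\top(z^x-y_k^x).\tag{8}$$

*If $y\in Y(r)$ and $\mu=0$, then $r'$ satisfies (6) with the same $y$. Whenever a reference satisfies (6), $y$ is its only optimal trajectory.*

*Proof.* The bound uses $W\succeq I$, and (8) follows by expanding the squares.

Let $y\in Y(r)$ and $\mu=0$, and take $U_k$ from Lemma 1. Rotate $q_{r'}$ by $U_k/(1+t)$, with additive constants chosen so that the rotated cost vanishes along $y$. By (8),

$$(1+t)\bar q_{r'}(z,k)=\bar q_r(z,k)+t\|z-y_k\|^2\ge t\|z-y_k\|^2.$$

Finally, suppose that (6) holds and $z\in Y(r)$. Sum (6) along $z$ and along $y$, and apply Lemma 1 ii) to $z$. For some $\tilde\omega\in\mathcal K$ and all $M$, this gives

$$\sum_{n<M}\alpha(\|z_n-y_n\|)\le\tilde\omega(\|z_M-y_M\|).$$

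The right side is bounded, so $\|z_M-y_M\|\to0$. Hence the sum is zero. ∎

To turn cost comparisons into bounds at each time instant, we use local averages. For $s\in(0,\frac12]$ and an integer $m\ge0$, let $w_k$, $k\ge0$, be proportional to $(1-s)^{|k-m|}$, with $\sum_kw_k=1$. Then

$$w_m\ge s/2,\qquad w_k\ge(1-s)w_{k-1},\qquad|w_k-w_{k-1}|\le2sw_k\quad(k\ge1).\tag{9}$$

Write $\langle a\rangle=\sum_kw_ka_k$. For feasible trajectories $y,z$ from $(x_0,0)$, set $e_k=\|z_k-y_k\|$ and $E=\langle e^2\rangle^{1/2}$. By (9),

$$e_m^2\le2E^2/s.\tag{10}$$

**Lemma 3.** *i) If $y$ is optimal for $K$-Lipschitz costs $\ell_k$, then $\langle\ell(y)-\ell(z)\rangle\le2sK\omega(E)$.*

*ii) For all $A\ge1$ and $\varepsilon\in(0,1]$ there is $s_0>0$, depending only on $A,\varepsilon,\omega,D$, with the following property. If $s\le s_0$ and $E^2\le As(\omega(E)+s)$ for every $m$, then $\|z-y\|_\infty\le\varepsilon$. For $\omega(a)=La$ one can take $s_0=\varepsilon^2/(2(L+1)^2A^2)$.*

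*Proof.* For i), let $b_k=U_k(z_k^x)-U_k(y_k^x)$, with $U_k$ from Lemma 1. Then $b_0=0$, $|b_k|\le K\omega(e_k)$, and $\ell_k(y_k)-\ell_k(z_k)\le b_{k+1}-b_k$. Summation by parts, (9) and Jensen's inequality give

$$\langle\ell(y)-\ell(z)\rangle\le\sum_{k\ge1}(w_{k-1}-w_k)b_k\le2sK\langle\omega(e)\rangle\le2sK\omega(E).$$

For ii), the bound $E\le D$ gives $E^2\le As(\omega(D)+1)$. Hence $E\to0$ as $s\to0$, uniformly in $m$. By (10), $e_m^2\le2A(\omega(E)+s)$, which also tends to zero uniformly. If $\omega(a)=La$, the quadratic inequality gives $E\le(L+1)As$, and so $e_m^2\le2(L+1)^2A^2s$. ∎

### A. Discounted MPC and Arbitrary References

**Definition 1.** A feasible trajectory $y$ from $(x_0,0)$ is *$(\delta,\varepsilon)$-optimal for $r$* if there is a strictly dissipative reference $r'$, with unique optimal trajectory $y'$, such that

$$\|r'-r\|_\infty\le\delta,\qquad\|y-y'\|_\infty\le\varepsilon.$$

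Here $\delta$ is the backward error and $\varepsilon$ is the forward error. The property constrains $y$ at every time instant, and it implies near-optimal cost on every time window. Indeed, let $\delta\le1$. By (3) and Lemma 1 ii) applied to $y'$, every feasible $z$ satisfies

$$\sum_{n=k}^{k+M-1}\big[q_r(y_n,n)-q_r(z_n,n)\big]\le2K\omega(D)+K(\delta+\varepsilon)M.\tag{11}$$

The next assumption is needed only for the sharper rate.

**Assumption 3 (Convexity or smooth contraction).** The function $\omega$ is linear, and one of the following holds.

a) The maps $f_k$ are affine and the sets $Z_k$ are convex.

b) The sets $X_k$ are convex, and $Z_k=\{(x,\pi_k(x,v)):x\in X_k,\ v\in\mathbb V_k\}$ for some sets $\mathbb V_k$. The maps $x\mapsto(x,\pi_k(x,v))$ and $x\mapsto f_k(x,\pi_k(x,v))$ are continuously differentiable. Their Jacobians $G_k(z)$ and $F_k(z)$ are bounded Lipschitz functions of $z=(x,\pi_k(x,v))$, uniformly in $k$. For some $C_F$ and $\rho\in(0,1)$, every feasible trajectory satisfies

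$$|F_{k+j-1}(z_{k+j-1})\cdots F_k(z_k)|\le C_F\rho^j\qquad\text{for all }k,j.$$

In case b), $\pi_k$ is a prestabilizing feedback, and $\pi_k(x,v)=v$ for a contracting plant. The sets $\mathbb V_k$ may be nonconvex or finite, and the tracking problem may have many local and global minimizers. We can now state the main result.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Let the terminal costs be lower semicontinuous with $\sup p_k-\inf p_k\le P$ for all $k$. Let $\gamma=1-\beta$ with $\beta\in(0,\frac12]$ and $\gamma^N\le\beta^2$. Let $r$ be any reference, and let $y$ be any closed-loop trajectory of (2) from $x_0$.*

*i) For all $\delta,\varepsilon\in(0,1]$ there is $\beta_0>0$ such that $y$ is $(\delta,\varepsilon)$-optimal for $r$ whenever $\beta\le\beta_0$. If $\omega$ is linear, one can take $\beta_0=c\,\delta^2\varepsilon^2$ with $c>0$.*

*ii) If Assumption 3 holds, there are $\beta_1,C>0$ such that, for $\beta\le\beta_1$, $y$ is $(\delta,\varepsilon)$-optimal for $r$ with*

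$$\delta=C\beta,\qquad\varepsilon=C\beta^{-3/4}\gamma^{N/4}.$$

*The constants $\beta_0,\beta_1,c,C$ do not depend on $N$, $\beta$ or $x_0$. They depend on $r$ only through $D$, and on the terminal costs only through $P$.*

*Proof.* We first show that every tail of $y$ nearly minimizes the discounted cost. We then write a local average of the undiscounted cost as a nonnegative combination of discounted tails. The error of this conversion is absorbed by the change of reference (7).

*Step 1: discounted tails.* Let $J_k(z)=\sum_{j\ge0}\gamma^jq_r(z_{k+j},k+j)$, and let $V_k(x)$ be its minimum over feasible trajectories from $(x,k)$. By Lemma 1, $V_k$ has modulus $K\omega$. Set

$$\kappa=C_0\gamma^N,\qquad C_0=P+K\omega(D).$$

With $V_{k+N}$ in place of $p_{k+N}$, Problem (2) has optimal value $V_k$. The plan chosen by the controller is within $\kappa$ of optimal for this modified problem. Hence

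$$q_r(y_k,k)+\gamma V_{k+1}(y_{k+1}^x)\le V_k(y_k^x)+\kappa.$$

Iterating this inequality gives

$$J_k(y)\le V_k(y_k^x)+\kappa/\beta\qquad\text{for all }k.\tag{12}$$

*Step 2: comparison of tails.* For a feasible $z$ from $(x_0,0)$, set $T_k=J_k(z)-J_k(y)$ and $\xi_k=z_k^x-y_k^x$. By (12), $T_0\ge-\kappa/\beta$. We claim that

$$T_k\ge\lambda_k^\top\xi_k-R_k-\kappa/\beta,\tag{13}$$

where the vectors $\lambda_k$ do not depend on $z$ and satisfy $|\lambda_k|\le\Lambda$ for a constant $\Lambda$. The vectors and the remainders $R_k\ge0$ are chosen in three ways.

In general, (12) gives $T_k\ge V_k(z_k^x)-V_k(y_k^x)-\kappa/\beta$. So (13) holds with

$$\Lambda=0,\qquad R_k=K\omega(e_k),\qquad\langle R\rangle\le K\omega(E).\tag{14}$$

Under Assumption 3a), $V_k$ is convex and Lipschitz on $X_k$, uniformly in $k$. It extends to a convex function on $\mathbb R^{n_x}$ with the same Lipschitz constant. A subgradient $\lambda_k$ of the extension at $y_k^x$ gives (13) with $R_k=0$.

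Now let Assumption 3b) hold, and let $C$ denote constants that may change from line to line. For a feasible trajectory $\zeta$ starting at time $k$, set $\Phi_j(\zeta)=F_{k+j-1}(\zeta_{k+j-1})\cdots F_k(\zeta_k)$, with $\Phi_0=I$. With the parameters $v_n$ held fixed, the gradient of $J_k$ in the initial state is

$$\Gamma_k(\zeta)=\sum_{j\ge0}\gamma^j\,\Phi_j(\zeta)^\top G_{k+j}(\zeta_{k+j})^\top\nabla q_r(\zeta_{k+j},k+j).$$

It is bounded independently of $\gamma$, and we set $\lambda_k=\Gamma_k(y)$. Replacing the factors of $\Phi_j$ one at a time gives

$$|\Phi_j(\zeta)-\Phi_j(y)|\le C\rho^j\sum_{i<j}\|\zeta_{k+i}-y_{k+i}\|.$$

Since $G_n$ and $\nabla q_r$ are bounded and Lipschitz, it follows that

$$|\Gamma_k(\zeta)-\lambda_k|\le C\sum_{i\ge0}\rho^i\|\zeta_{k+i}-y_{k+i}\|.\tag{15}$$

For $\theta\in[0,1]$, let $\zeta^\theta$ start from $(y_k^x+\theta\xi_k,k)$ and use the parameters $v_n$ of $z$. Then $\zeta^1$ is the tail of $z$, and contraction gives $\|\zeta^\theta_n-z_n\|\le Ce_k$ for $n\ge k$. By (15),

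$$J_k(z)-J_k(\zeta^0)=\int_0^1\Gamma_k(\zeta^\theta)^\top\xi_k\,d\theta\ge\lambda_k^\top\xi_k-Ce_k\sum_{i\ge0}\rho^ie_{k+i}.$$

Since $\zeta^0$ starts at $y_k^x$, (12) gives $J_k(\zeta^0)\ge J_k(y)-\kappa/\beta$. Using $2e_ke_{k+i}\le e_k^2+e_{k+i}^2$, we obtain (13) with $R_k=C\sum_i\rho^ie_{k+i}^2$.

By (9), $w_k\le(1-s)^{-i}w_{k+i}$. For $s\le(1-\rho)/2$ we therefore have a constant $C_1$ with

$$\langle R\rangle\le C_1E^2.\tag{16}$$

In case a), (16) holds trivially.

*Step 3: removing the discount.* Let $s\le\beta$, and set

$$\Delta_k=q_r(z_k,k)-q_r(y_k,k)=T_k-\gamma T_{k+1}.$$

Since $T_k$ is bounded in $k$,

$$\langle\Delta\rangle=\sum_{k\ge0}c_kT_k,\qquad c_0=w_0,\quad c_k=w_k-\gamma w_{k-1}\ \ (k\ge1).$$

The coefficients sum to $\beta$, and they are nonnegative by (9). For $k\ge1$, (9) also gives $|c_k-\beta w_k|\le2sw_k$, and hence $c_k\le3\beta w_k$. We use (13) for $k\ge1$, together with $T_0\ge-\kappa/\beta$ and $\xi_0=0$, to obtain

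$$\langle\Delta\rangle\ge\beta\langle\lambda^\top\xi\rangle-2s\Lambda E-3\beta\langle R\rangle-\kappa.\tag{17}$$

*Step 4: the nearby reference.* Define $r'$ by (7) with $\mu_k=\beta\lambda_k$, so that $\|r'-r\|_\infty\le tD+\beta\Lambda/2$. In the choices below, both $t$ and this bound are at most one. Take $z\in Y(r')$. By (8), and by Lemma 3 i) applied to the optimal trajectory $z$,

$$\langle\Delta\rangle+tE^2-\beta\langle\lambda^\top\xi\rangle\le4sK\omega(E).$$

Combining this with (17) cancels the linear terms. For every $m$,

$$tE^2\le4sK\omega(E)+2s\Lambda E+3\beta\langle R\rangle+C_0\gamma^N.\tag{18}$$

To prove i), use (14) with $s=\beta$ and $t=\delta/(2D)$. Then $\|r'-r\|_\infty\le\delta/2$, and (18) gives

$$E^2\le A\beta(\omega(E)+\beta),\qquad A=2D(7K+C_0)/\delta.$$

By Lemma 3 ii), $\|z-y\|_\infty\le\varepsilon$ for $\beta\le\beta_0$. For linear $\omega$, that lemma gives $\beta_0=c\,\delta^2\varepsilon^2$.

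To prove ii), use (16) with

$$t=(3C_1+1)\beta,\qquad s=(\beta\gamma^N)^{1/2}\le\beta.$$

Choose $\beta_1$ so that the smallness conditions above hold. Then $\|r'-r\|_\infty\le C\beta$. Since $\omega$ is linear, (18) becomes $\beta E^2\le CsE+C_0s^2/\beta$, and so $E\le Cs/\beta$. By (10),

$$e_m^2\le Cs/\beta^2=C\beta^{-3/2}\gamma^{N/2}\qquad\text{for every }m.$$

In both cases, we finish by applying Lemma 2 to $r'$ and $z\in Y(r')$. It yields strictly dissipative references arbitrarily close to $r'$ whose only optimal trajectory is $z$. ∎

One tuning rule serves all systems and references.

**Corollary 1.** *In the setting of Theorem 1, let $\gamma=N^{-7/N}$. For large $N$ the closed loop is $(\delta_N,\varepsilon_N)$-optimal, with the following bounds. They are uniform over initial states and over references with the same $D$.*

| Hypotheses | $\delta_N$ | $\varepsilon_N$ |
|---|---|---|
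| Assumptions 1, 2 | $o(1)$ | $o(1)$ |
| Assumptions 1, 2, linear $\omega$ | $O((\log N/N)^{1/4})$ | $O((\log N/N)^{1/4})$ |
| Assumptions 1, 2, 3 | $O(\log N/N)$ | $O(1/N)$ |

*If all inputs lie in a fixed finite set, then in each case one can take $\varepsilon_N=0$ for large $N$.*

*Proof.* We have $\beta\sim7\log N/N$ and $\gamma^N=N^{-7}$, which is at most $\beta^2$ for large $N$. The table follows from Theorem 1. For a finite input set, $\varepsilon_N$ is eventually smaller than the distance between distinct inputs. The two trajectories then have the same inputs and the same initial state. ∎

**Remark 1.** The controller never computes $r'$. This reference depends on the closed-loop trajectory, and hence on $x_0$ and $N$. In particular, Theorem 1 does not assert that closed loops from different initial states approach each other.

**Remark 2.** Theorem 1 also covers terminal constraints. Suppose that $Z_k$ consists of the pairs from which given constraints $h(z)\le0$ can be satisfied forever. Suppose also that closed sets $X^{\mathrm f}_k\subset X_k$ can be reached in $j$ steps from all of $X_{k-j}$. Consider discounted MPC with horizon $N+j$, constraints $h\le0$, these terminal sets and uniformly bounded continuous terminal costs. It has the form (2), where $p_{k+N}$ is the optimal cost of the last $j$ stages. The sets $Z_k$ then need not be computed.

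### B. Standard MPC and ISS

We now determine when the change of reference can be avoided. This happens exactly when undiscounted MPC is robustly stable in the sense of item ii) below.

**Theorem 2.** *Let Assumptions 1 and 2 hold. For a reference $r$, the following are equivalent.*

*i) The reference $r$ is strictly dissipative.*

*ii) There is a feasible $y$ from $(x_0,0)$ such that, for every modulus $\omega_p$, there are $\psi\in\mathcal{KL}$ and $\sigma\in\mathcal K$ with the following property. Apply (2) with $\gamma=1$, any $N\ge2$, any terminal costs of modulus $\omega_p$, and any reference $\tilde r$ with $\|\tilde r-r\|_\infty\le1$. Let the plant be $x_{k+1}=f_k(z_k)+d_k$, where the disturbances keep the state in $X_{k+1}$. Then every closed loop started at any time $k_0$ and state $x\in X_{k_0}$ satisfies*

$$\|z_k-y_k\|\le\psi(|x-y^x_{k_0}|,k-k_0)+\sigma\Big(\frac1N+\|\tilde r-r\|_\infty+\sup_n|d_n|\Big).\tag{19}$$

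*iii) There is a trajectory $y$ such that*

$$\sup\{\|z-y\|_\infty:\ z\in Y(\tilde r),\ \|\tilde r-r\|_\infty\le\eta\}\to0\qquad\text{as }\eta\to0.$$

*In each case $Y(r)=\{y\}$. The references with these properties form a dense $G_\delta$ set for the norm $\|\cdot\|_\infty$.*

*Proof.* *i) implies ii).* Let $\omega_U$ be the modulus of the functions $U_k$ in (6). Let $H_k(x)$ be the minimum of $\sum_{n\ge k}\bar q_r(z_n,n)$ over feasible trajectories from $(x,k)$. It is attained, by compactness and Fatou's lemma, and $H_k(y_k^x)=0$. The terms $U_n$ telescope, so the tracking argument of Lemma 1 shows that $H_k$ is finite and has modulus $\omega_H=K\omega+\omega_U$.

Let $\hat z$ be the MPC plan from $(x,k)$, with states $\hat x_n$. Let $z^*$ attain $H_k(x)$, with states $x_n^*$. Set $\eta=\|\tilde r-r\|_\infty$ and $\omega_1=\omega_H+\omega_p\circ\omega$. For $1\le j\le N$, the plan minimizes its first $j$ stage costs plus the remaining cost-to-go. Comparing it with $z^*$, and using (3) and Lemma 1 i), we get

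$$S_j:=\sum_{n=k}^{k+j-1}\bar q_r(\hat z_n,n)\le H_k(x)+2D\eta j+\omega_1(|\hat x_{k+j}-x^*_{k+j}|).\tag{20}$$

Let $\nu=\eta+1/N$ and $M=\max\{2,\lfloor\nu^{-1/2}\rfloor\}$. Then $M\le N$ and $\eta M\le2\nu+\sqrt\nu$. By (20), $S_M+H_k(x)\le C$ for a constant $C$ independent of $k,x,N,\tilde r$. By (6), there is thus $j\in\{1,\dots,M-1\}$ such that both $\hat z_{k+j}$ and $z^*_{k+j}$ are within

$$a=\alpha^{-1}\big(C/(M-1)\big)$$

of $y_{k+j}$. For this $j$, dynamic programming and (20) give

$$\begin{aligned}\bar q_r(\hat z_k,k)+H_{k+1}(f_k(\hat z_k))&\le S_j+H_{k+j}(\hat x_{k+j})\\&\le H_k(x)+2D(2\nu+\sqrt\nu)+\omega_1(2a)+\omega_H(a).\end{aligned}$$

The last three terms are nondecreasing in $\nu$ and vanish as $\nu\to0$. They are therefore bounded by $\sigma_0(\nu)$ for some $\sigma_0\in\mathcal K$.

Along the closed loop, let $h_k=H_k(x_k)$ and $b=\sigma_0(\nu)+\omega_H(\sup_n|d_n|)$. We have shown that

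$$h_{k+1}\le h_k-\alpha(\|z_k-y_k\|)+b,\qquad0\le h_k\le\omega_H(|x_k-y_k^x|).\tag{21}$$

We conclude by the usual ISS-Lyapunov argument [17]. Let $\tilde\alpha=\alpha\circ\omega_H^{-1}$. While $\tilde\alpha(h_k)\ge2b$, the sequence $h_k$ decreases by at least $\tilde\alpha(h_k)/2$ per step. Once this condition fails, $h_k$ never again exceeds $\tilde\alpha^{-1}(2b)+b$. Since (21) also gives $\alpha(\|z_k-y_k\|)\le h_k+b$, the estimate (19) follows.

*ii) implies iii).* Let $z\in Y(\tilde r)$, and take as terminal costs the functions $U_k$ of Lemma 1 ii), which have modulus $K\omega$. Then $z$ is an undisturbed closed loop for every $N$. Applying (19) with $k_0=0$ and letting $N\to\infty$ gives $\|z-y\|_\infty\le\sigma(\|\tilde r-r\|_\infty)$.

*iii) implies i).* Clearly $Y(r)=\{y\}$. We show that $y$ stays optimal when leaving its neighborhood is slightly rewarded.

Fix $\varepsilon\in(0,1]$. Choose $t\in(0,1/D]$ such that all optimal trajectories of references within $tD$ of $r$ are within $\varepsilon/2$ of $y$. For $s\in(0,\frac12]$, let $\hat y$ be optimal for the $K$-Lipschitz costs

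$$\ell_k(z)=q_r(z,k)-s\max\{\|z-y_k\|-\varepsilon,0\}.$$

Let $r'=(r+t\hat y)/(1+t)$ and $z\in Y(r')$, so that $\|z-y\|_\infty\le\varepsilon/2$. Form $E$ from $z$ and $\hat y$. Applying Lemma 3 i) first to $\hat y$ and then, with (8), to $z$, we obtain

$$\langle q_r(\hat y)-q_r(z)\rangle\le2sK\omega(E)+sE,\qquad\langle q_r(z)-q_r(\hat y)\rangle+tE^2\le4sK\omega(E).$$

Their sum gives $tE^2\le(6K+1)s\,\omega(E)$. By Lemma 3 ii), there is $s=s_\varepsilon$ for which $\|z-\hat y\|_\infty\le\varepsilon/2$. Then $\|\hat y-y\|_\infty\le\varepsilon$, so the reward vanishes along $\hat y$.

Let $U^\varepsilon_k$ be the functions that Lemma 1 ii) gives for $\ell$ and $\hat y$. The rotation of $q_r$ by these functions vanishes along $\hat y$ and is at least $s_\varepsilon\max\{\|z-y_k\|-\varepsilon,0\}$ on $Z_k$. In particular $\hat y\in Y(r)$, so $\hat y=y$.

Subtract a common constant so that $U_0^\varepsilon(x_0)=0$. Then $U_k^\varepsilon(y_k^x)=-\sum_{n<k}q_r(y_n,n)$ does not depend on $\varepsilon$. Hence $U_k=\sum_{j\ge1}2^{-j}U_k^{1/j}$ is well defined and has modulus $K\omega$. It satisfies (6) with

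$$\alpha(a)=\sum_{j\ge1}2^{-j}s_{1/j}\max\{a-1/j,0\},$$

which is of class $\mathcal K_\infty$.

*Genericity.* Density follows from Lemma 2 by letting $t\to0$. Let $O_j$ be the set of references that have a neighborhood $B$ such that $\bigcup_{\tilde r\in B}Y(\tilde r)$ has diameter less than $1/j$. Each $O_j$ is open, and iii) holds exactly on $\bigcap_jO_j$. ∎

For a strictly dissipative $r$, item iii) converts the backward error of Corollary 1 into a forward error. The discounted closed loop then converges uniformly, as $N\to\infty$, to the optimal trajectory of $r$ itself.

The genericity in Theorem 2 is topological. The exceptional set can contain very simple references, as we show next, whereas Theorem 1 has no exceptional set.

## IV. Examples

### A. The Backward Error Cannot Be Avoided

Consider $x_{k+1}=u_k$ with

$$Z_k=[-1,1]\times\{-1,1\},\qquad x_0=1,\qquad W=\begin{bmatrix}2&-1\\-1&2\end{bmatrix}.$$

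Assumptions 1, 2 and 3b) hold. We use two references that agree on the preview, as is usual in lower bounds for online optimization.

**Proposition 1.** *Take any controller whose first input is determined by $r_0,\dots,r_N$. There is a reference with $\|r\|_\infty\le1$ such that the closed loop $y$ satisfies $\|y-z\|_\infty>2$ whenever*

$$z\in Y(r'),\qquad\|r'-r\|_\infty\le\frac1{6(N+1)}.$$

*Proof.* Let $h=1/(2(N+1))$ and $r_n=(h_n,h_n)$ with $h_n=\pm h$. Let $\|r'-r\|_\infty\le h/3$. Up to constants, the cost for $r'$ is

$$\sum_n\big(4\cdot\mathbf 1\{u_n\ne u_{n-1}\}-g_nu_n\big),\qquad u_{-1}=1,$$

where $g_n=2(Wr'_n)_2+2(Wr'_{n+1})_1$. Since $Wr_n=r_n$ and $|(Wv)_i|\le\sqrt2\|v\|$, we have

$$|g_n-2(h_n+h_{n+1})|\le2h.$$

By Lemma 1 ii), an optimal trajectory cannot be improved by changing finitely many inputs.

First let $h_n=-h$ for all $n$, so that $g_n\le-2h$. An optimal input sequence is not identically $1$, since changing a long block to $-1$ would lower the cost. If it began with a block of ones, changing that block to $-1$ would lower the cost without changing the number of switches. So $u_0=-1$.

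Next let $h_n=-h$ for $n\le N$ and $h_n=h$ for $n>N$. Then $g_n\ge-6h$ for $n\le N$, and $g_n\ge2h$ afterwards. As before, an optimal input sequence is not identically $-1$. If it began with a block of $-1$, changing that block to $1$ would remove two switches and save $8$, at a cost of at most $12h(N+1)=6$. So $u_0=1$.

The controller chooses the same $u_0$ for both references. For one of them, $\|y_0-z_0\|=\sqrt8$. ∎

Thus neither longer horizons nor other designs can give $\delta=0$ for all references. The rate in the last row of Corollary 1 is optimal over its class up to the factor $\log N$.

### B. Second-Order Conditions Do Not Suffice

The next example is a smooth version of the waiting behavior found in [7], arranged so that it occurs for both odd and even horizons.

Let $\mathcal I=[-\frac12,\frac72]$. Let $\chi_0,\dots,\chi_3$ be a smooth nonnegative partition of unity on $\mathcal I$, with $\chi_i=1$ near $i$ and $\chi_0(\frac12)=\chi_1(\frac12)=\frac12$. Define

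$$(c_{ij})_{i,j=0}^3=\begin{bmatrix}1&1&0&8\\1&1&8&0\\8&8&8&0\\8&8&0&8\end{bmatrix},$$

$$\varphi(a,u)=\sin^2(\pi u)+\sum_{i,j}c_{ij}\chi_i(a)\chi_j(u)+2\chi_3(a)-2\chi_3(u).$$

The state is $x=(a,b)\in\mathcal I\times[0,7]$, the input is $u\in\mathcal I$, and

$$a_{k+1}=u_k,\qquad b_{k+1}=\sqrt{\varphi(a_k,u_k)+28-2u_k^2}.\tag{22}$$

The radicand lies in $[\frac32,39]$, so the system is smooth and Assumption 1 holds. Any product of two state Jacobians vanishes, so Assumptions 2 and 3b) hold.

We take $W=I$, $r=0$, $p_k(x)=|x|^2$ and $x_0=(\frac12,1)$. This reference satisfies the constraints but not the dynamics.

**Proposition 2.** *For system (22) with $\gamma=1$, the following hold.*

*i) For every initial state and horizon, every minimizer of (2) satisfies the SOSC, with reduced Hessian $2\pi^2I$. No constraint on the inputs or later states is active. The same holds along infinite-horizon optimal trajectories from every initial state.*

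*ii) For every $N\ge2$, the closed loop from $x_0$ is unique, and it is not $(\delta,\varepsilon)$-optimal if $\delta+\varepsilon<1/K$.*

*iii) The reference is not strictly dissipative.*

*Proof.* After eliminating the states, the cost is $\sum_n\varphi(a_n,u_n)$ plus a constant. Apart from the term $\sin^2(\pi u_n)$, it depends on $u_n$ only through the probability vector $(\chi_i(u_n))_i$, and it is affine in that vector. A noninteger $u_n$ can therefore be strictly improved by moving it to the best of $0,1,2,3$.

This change affects only finitely many stages, so by Lemma 1 ii) the argument also applies on the infinite horizon. Near integer inputs the $\chi_i$ are constant, and the Hessian is that of the sine terms. This proves i).

For integer inputs the last two terms of $\varphi$ telescope. Up to a constant, the cost of a plan is then the sum of its transition costs $c_{ij}$, minus $2$ if its last input is $3$.

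From $a=\frac12$, the first transition costs $1$ if $u\in\{0,1\}$ and $4$ otherwise. The least possible cost is thus $-1$. It is attained only by the plan

$$(0,2,3,\dots,2,3)\ \text{ if $N$ is odd},\qquad(1,3,2,3,\dots,2,3)\ \text{ if $N$ is even}.$$

Now start from $a=0$ with $N$ odd, or from $a=1$ with $N$ even. The only plan without transition costs ends at $2$ and has cost $0$. The displayed plan is again the only one with cost $-1$.

The closed loop therefore has $u_k\equiv0$ for odd $N$ and $u_k\equiv1$ for even $N$. Its average cost exceeds that of the input sequence $2,3,2,3,\dots$ by $1$. Letting $M\to\infty$ in (11) proves ii).

If $r$ were strictly dissipative, Theorem 2 would make the closed loop $(0,\sigma(1/N))$-optimal. For large $N$ this contradicts ii). ∎

Hence the SOSC at all optimal solutions, the hypothesis suggested in [1, Remark 2], does not yield a rotated cost that is positive definite in the global sense (6). The example does not exclude local statements. By Corollary 1, discounted MPC on the same system and reference achieves $\delta+\varepsilon=O(\log N/N)$.

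## V. Conclusions

For incrementally stabilizable nonlinear systems on compact control invariant sets, discounted MPC with a long horizon closely follows the optimal trajectory of a nearby reference, whichever bounded reference it is given. In general the reference must be perturbed, and the guarantee can fail without the discount. Undiscounted MPC is robustly stable, in the sense of Theorem 2, exactly for strictly dissipative references, and these are topologically generic.

Two questions about rates remain open. Under Assumption 3 the upper and lower bounds differ by a factor $\log N$. For linear $\omega$ without Assumption 3, the best achievable worst-case error lies between orders $1/N$ and $(\log N/N)^{1/4}$. It would also be useful to localize Assumption 2 and to allow locally optimal MPC solutions.
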